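# ALMOST LINEAR DIAMETER BOUNDS FOR BLOCK-ANGULAR LINEAR PROGRAMS WITH COUPLING CONSTRAINTS AND COUPLING VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider block-angular linear programs in standard form with $m$ rows, $q$ coupling variables and arbitrary real coefficients. The blocks may themselves be block-angular, to $L$ levels, with at most $p$ coupling constraints in each subdivision and at most $s$ rows in each innermost block. Coupling variables occur at the outermost level only.

For fixed $p$, $q$ and $L$ it is shown that any two vertices of the feasible region are joined by a path of at most

$$s^{O(\log s)}\; m\,(\log m)^{3(L+1)q}$$

edges. For bounded blocks this is linear in $m$ up to logarithmic factors, and a linear number of edges can be necessary. The bound remains polynomial for blocks of up to $2^{O(\sqrt{\log m})}$ rows. Without coupling variables, it is also shown that every segment of feasible right hand sides is covered by $s^{O(\log s)}m(\log m)^{3L}$ feasible bases.

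The paths need not be monotone in an objective function, and no pivot rule is claimed.

---

# CHAPTER 1

# GENERAL

## 1.1. Introduction and Summary

The cost of the simplex method is the work per pivot times the number of pivots. For block-angular programs Winkler [21] gave a unified treatment of the first factor. He showed that the partitioning methods then known are simplex methods sharing one factorized form of the inverse, and differing only in the choice of pivots. His treatment allows coupling constraints and coupling variables together, and he extended it to nested coupling constraints.

On the second factor he had only experiments. His general algorithm keeps the coupling variables fixed for as long as it can, in the hope that few pivots remain once they are released. Behind this lies a question about the feasible region itself. *Is there always a path whose length is roughly proportional to the number of blocks, as there would be if the blocks were independent?* If not, no primal strategy could be that fast.

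The general bounds on the diameter of a polyhedron do not answer this. They are quasi-polynomial [13], [17], [20], or exponential in the dimension [2], [16], or dependent on subdeterminants [5], [10]. The two kinds of coupling also interfere with each other. When the coupling variables move, all blocks move. The coupling constraints must then be kept satisfied with only a few blocks away from their own vertices, and any basic variable of any block may stop the motion.

We answer the question affirmatively, up to logarithmic factors, when the block sizes, the amount of coupling and the depth of nesting are fixed. For $N$ blocks of bounded size, with a fixed number of coupling constraints and $q$ coupling variables, the diameter is $O(N\log^{6q}N)$. The implied constant does not depend on the coefficients. Theorem 1 gives the general statement, which allows nested and growing blocks.

Chapter 2 states the theorem and treats coupling constraints alone. In Chapter 3 the right hand side moves along a segment, and we follow it with almost linearly many bases. In Chapter 4 the coupling variables are first moved as parameters and then released, which completes the proof. Chapter 5 compares the result with earlier work, and Chapter 6 lists what remains open.

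## 1.2. Concepts and Terminology

Logarithms are to base 2, and $\lg x=\max\{1,\log x\}$. Constants in $O(\cdot)$ depend only on $p,q,L$, and on a parameter $r$ where one is present. We assume $p\ge1$ and $s\ge2$, and write

$$f\lesssim g\qquad\text{for}\qquad f\le s^{O(\log s)}g .$$

Let $E$ be a matrix and $S$ a set of its columns.

**Nullity:** $\nu(S)=|S|-\operatorname{rank}E_S$. The set is *independent* if $\nu(S)=0$. A *circuit* is a minimal dependent set.

**Movable column:** a column $j\in S$ such that $g_j\ne0$ for some $g\in\ker E$ supported in $S$. The set of movable columns is denoted $S^\circ$.

**Feasible set:** $S$ is feasible for $b$ if $Ex=b$ has a solution $x\ge0$ supported in $S$.

In a solution supported in $S$, the coordinates outside $S^\circ$ are determined by $b$. The nonnegative solutions supported in $S$ therefore form a copy of a standard form polyhedron with matrix $E_{S^\circ}$. Also

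$$\nu\big(S'\cup(S\setminus S^\circ)\big)=\nu(S')\qquad\text{for }S'\subseteq S^\circ. \tag{1.1}$$

The *diameter* of a pointed polyhedron is that of its graph of vertices and bounded edges. Two published bounds will be used.

**(KK)** A pointed polyhedron with at most $k$ facets has diameter at most $k^{2+\log k}$ (Kalai and Kleitman [13]).

**(La)** A pointed polyhedron of dimension $d$ with $k$ facets has diameter at most $2^dk$ (Larman [16]; see [15] for the unbounded case).

We also need three elementary facts.

**Basic solutions.** Take a nonempty polyhedron defined by $k$ equations, finite lower bounds, and possibly infinite upper bounds. It has a vertex, and at a vertex at most $k$ variables lie strictly between their bounds. Likewise, a nonempty section of a product of simplices by $k$ equations has a point at which all but $k$ factors are at vertices.

**Halving rule.** Let $\psi\ge1$. Suppose every problem of size $k>4\psi$ splits into two problems of size at most $k/2+\psi$. Then a problem of size $k$ splits into at most $\max\{1,k\}$ problems of size at most $4\psi$. Indeed, $k-2\psi$ exceeds 2 before each split and is at least halved by it.

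**Nondegeneracy.** In bounding the diameter of $\{x\ge0:Ex=b\}$ we may assume that $E$ has full row rank and that the support of every feasible point has that rank. To see this, delete redundant rows and replace $b$ by $b+Ee$, with $e>0$ small and generic. Feasible bases of the new system are feasible for the old one, and adjacent bases give equal or adjacent old vertices. Every old vertex is obtained, as one sees by minimizing a linear function that has it as its only minimizer.

---

# CHAPTER 2

# NESTED BLOCK-ANGULAR POLYHEDRA

## 2.1. The Problem

A matrix is of *type 0* if it has at most $s$ rows. It is of *type $L\ge1$* if, after permuting rows and columns, it has the form

$$A=\begin{bmatrix}D_1&D_2&\cdots&D_N\\ A_1&&&\\ &A_2&&\\ &&\ddots&\\ &&&A_N\end{bmatrix}, \tag{2.1}$$

where $D=[D_1\cdots D_N]$ has at most $p$ rows and every $A_i$ is of type $L-1$.

Blocks may have no rows or no columns. Neither $N$ nor the number of columns in a block is restricted. A matrix of type $L-1$ is also of type $L$, and deleting rows or columns preserves the type.

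We study the feasible region

$$P=\{(x,y)\ge0:\ Ax+Hy=b\}, \tag{2.2}$$

where $A$ is of type $L$ and $H$ is any matrix with $q$ columns. The components of $y$ are the coupling variables. Problem (P) of [21, Section 2.1] is the case $L=1$. The nested problems of [21, Chapter 5] have $q=0$.

**Theorem 1:** If (2.2) has $m\ge1$ rows and $P$ is nonempty, then

$$\operatorname{diam}P\ \le\ s^{C\log s}\;m\,(\lg m)^{3(L+1)q},$$

where $C$ depends only on $p$, $q$ and $L$.

The $m$-cube, made of $m$ blocks $x_i+x_i'=1$, has diameter $m$. So the factor $m$ cannot be lowered.

## 2.2. A Property of the Matrix

**Lemma 1:** Let $E$ consist of a matrix of type $L$ and $r$ further rows. Every set $S$ of columns satisfies

$$|S^\circ|\le c\,\nu(S),\qquad c=2^{pL+r}(s+1)=O(s). \tag{2.3}$$

**Proof:** The kernel of $E_S$ is spanned by $\nu(S)$ vectors whose supports are circuits. So (2.3) holds for any $c$ that bounds the size of the circuits.

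In type 0 the circuits have at most $s+1$ elements. Forming a block-diagonal matrix creates no new circuits. Appending a row at most doubles the bound: a circuit of the new matrix has nullity at most 2 in the old one, and all its columns are movable there. The result follows by induction on $L$. ||

## 2.3. Problems with Coupling Constraints Only

Write $\theta\circ g$ for the componentwise product and $\mathbf 1$ for a vector of ones.

**Lemma 2:** Let $A$ be of type $L$ with $n$ columns, let $Ag=0$, let $R$ be an $r\times n$ matrix, and let $0\le\tau\le1$. There is $\theta\in[0,1]^n$ with only $O(s)$ fractional components such that

$$A(\theta\circ g)=0,\qquad R\theta=\tau R\mathbf 1 .$$

**Proof:** For $L=0$ these are at most $s+r$ equations, and $\theta=\tau\mathbf 1$ satisfies them. Take a basic solution.

For $L\ge1$, append the rows of $D\operatorname{diag}(g)$ to $R$. Call the result $R'=[R'_1\cdots R'_N]$. Choose $\tau_i\in[0,1]$ with

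$$\sum_i\tau_iR_i'\mathbf 1=\tau R'\mathbf 1$$

and with at most $r+p$ of the $\tau_i$ fractional.

If $\tau_i$ is 0 or 1, put $\theta=\tau_i\mathbf 1$ on block $i$. Otherwise apply the lemma to $A_i$, $g_i$, $R_i'$ and $\tau_i$, where $g_i$ is the part of $g$ in block $i$. The block equations then hold, and $R'\theta=\tau R'\mathbf 1$. This last equation includes $D(\theta\circ g)=\tau Dg=0$. The number of fractional components grows by a factor of at most $r+p$ at this level. ||

**Theorem 2:** If $A$ is of type $L$ with $m$ rows and $n$ columns, then $\{x\ge0:Ax=b\}$ has diameter $\lesssim\min\{m,n\}$.

**Proof:** Assume nondegeneracy. Let $z,z'$ be vertices that differ in $k$ coordinates, so that $k\le\min\{2m,n\}$.

Apply Lemma 2 with $g=z'-z$, with $\tau=1/2$, and with $R$ the indicator row of these $k$ coordinates. Let $\varphi=O(s)$, $\varphi\ge1$, be the bound it gives on the number of fractional components. The points

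$$w=z+\theta\circ g,\qquad w'=z'-\theta\circ g$$

are feasible. The point $w$ differs from each of $z$ and $z'$ in at most $k/2+\varphi$ coordinates.

Unless $\theta_j$ is fractional and $g_j\neq0$, we have $\{w_j,w'_j\}=\{z_j,z'_j\}$. In the remaining coordinates at least one of $z_j,z'_j$ is positive. Hence

$$|\operatorname{supp}w|+|\operatorname{supp}w'|\le 2m+\varphi .$$

By nondegeneracy $|\operatorname{supp}w'|\ge m$, and so $\nu(\operatorname{supp}w)\le\varphi$.

Take a vertex $w^*$ whose support is contained in that of $w$. By Lemma 1 it differs from $w$ in at most $c\varphi$ coordinates. It therefore differs from each of $z$ and $z'$ in at most $k/2+\psi$ coordinates, where $\psi=(c+1)\varphi=O(s^2)$.

By the halving rule, $z$ and $z'$ are joined by a sequence of vertices with at most $\max\{1,k\}$ steps, each changing at most $4\psi$ coordinates. The two ends of a step lie in a face of dimension at most $4\psi$. By Lemma 1 this face has at most $4c\psi=O(s^3)$ facets, and by (KK) its diameter is $\lesssim1$. ||

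---

# CHAPTER 3

# FOLLOWING A MOVING RIGHT HAND SIDE

## 3.1. Schedules

Let $b(t)$ be affine in $t$, and suppose that $Ex=b(t)$, $x\ge0$ is solvable for $0\le t\le1$. We call $t$ the time. The times at which a given set is feasible form a closed interval, since they are a projection of a polyhedron.

A *schedule* consists of times $0=t_0<\dots<t_M=1$ and sets $S_1,\dots,S_M$, with $S_k$ feasible throughout $[t_{k-1},t_k]$. Its *cost* is

$$M+\sum_{k<M}|S_k\,\triangle\,S_{k+1}| .$$

It is *independent* if every $S_k$ is. The aim of this chapter is the following result.

**Theorem 3:** Let $E$ have $n\ge1$ columns and consist of a matrix of type $L$ and $r$ further rows. For every $b(t)$ as above there is an independent schedule of cost $\lesssim n\,(\lg n)^{3L}$.

If $E$ has $m$ rows, we may first restrict it to the supports of basic solutions at $t=0$ and $t=1$, so that $n\le2m$. Extending the sets $S_k$ to bases then covers the segment by $\lesssim m(\lg m)^{3L}$ feasible bases.

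We begin by removing a small nullity.

**Lemma 3:** Let $S$ be feasible throughout an interval, with $|S^\circ|\le k$ and $k\ge2$. The interval can be cut into $k^{O(\log k)}$ parts, each having an independent set $S'$ that is feasible throughout the part and satisfies $S\setminus S^\circ\subseteq S'\subseteq S$.

**Proof:** The coordinates outside $S^\circ$ are determined affine functions of $t$. Move them to the right hand side. The remaining feasible pairs $(x_{S^\circ},t)$ form a pointed polyhedron with at most $k+2$ facets. It has a vertex over each end of the interval, and by (KK) these vertices are joined by $k^{O(\log k)}$ edges.

The edges on which $t$ is not constant project onto subintervals that cover the interval. Along such an edge the support of $x_{S^\circ}$ is independent. Otherwise a kernel vector would give a direction of the edge with $t$ constant. Add $S\setminus S^\circ$ to each of these supports and use (1.1). ||

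## 3.2. Items and Roundings

Fix integers $r\ge1$ and $\sigma\ge2$. An *item* consists of:

- a closed interval $I_i\subseteq[0,1]$ of positive length;
- a matrix $G_i$ with at most $\sigma$ columns and nullity at most $r$;
- a matrix $R_i$ with $r$ rows, indexed by the same columns;
- a nonnegative affine vector function $x_i(t)$ on $I_i$.

A *rounding* of a finite family of items replaces each $x_i$ by a nonnegative piecewise affine function $\tilde x_i$ on $I_i$, which may be discontinuous. At all but finitely many times we require

$$G_i\tilde x_i(t)=G_ix_i(t),\qquad \sum_{i:\,t\in I_i}R_i\tilde x_i(t)=\sum_{i:\,t\in I_i}R_ix_i(t). \tag{3.1}$$

A nonnegative affine function has constant support in the interior of its interval, and we call this its support. A piece of $\tilde x_i$ is *settled* if its support is independent in $G_i$. We want a rounding with few pieces, almost all of which are settled at any given time.

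### 3.2-1 Reduction to One Degree of Freedom

At each time $x_i(t)$ is a convex combination of simpler solutions, but the weights usually vary with $t$. The next lemma obtains constant weights. The index $i$ is omitted.

**Lemma 4:** The interval of an item can be cut into $\sigma^{O(1)}$ parts so that the following holds on each part.

a) The function $x$ is the average of $2^{r-1}$ nonnegative affine functions $x^\ell$. Each satisfies $Gx^\ell=Gx$ and has a support of nullity at most 1.

b) Suppose the support of $x^\ell$ has nullity 1, and let $g$ be a kernel vector on it with a positive component. Then

$$\{\xi:\ x^\ell(t)+\xi g\ge0\}=[\alpha(t),\beta(t)],$$

where $\alpha$ is affine, and $\beta$ is affine or identically $+\infty$.

**Proof:** Let $S$ be the support of $x$, and suppose $\nu(S)\ge2$. Fix an interior time $t$. On the unit sphere of $\ker G_S$ define

$$\mu(g)=\max_{j\in S^\circ}\ \frac{-g_j}{x_j(t)} .$$

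This sphere is connected, and $\mu(g)-\mu(-g)$ is continuous and odd. So $\mu(g)=\mu(-g)$ for some $g$. The common value is positive because $g\ne0$. After dividing $g$ by it, we have for some $j,j'\in S^\circ$

$$x(t)\pm g\ge0,\qquad x_j(t)+g_j=0,\qquad x_{j'}(t)-g_{j'}=0. \tag{3.2}$$

For fixed $j,j'$, the pairs $(t,g)$ with $g\in\ker G_S$ that satisfy (3.2) form a polyhedron. Its projection on $t$ is a closed interval. At most $\sigma^2$ such intervals cover the interval of the item. On each of them we can take $g$ affine in $t$, by interpolating between the endpoints.

On each part, then, $x$ is the average of $x+g$ and $x-g$. Each of these has lost a movable column, so its support has smaller nullity. If $\nu(S)\le1$ we take $g=0$ instead. Repeating the step $r-1$ times, with common refinements of the partitions, proves a).

For b), the lower endpoint is a maximum of at most $\sigma$ affine functions. The upper endpoint is a minimum of at most $\sigma$ affine functions, or is infinite. Cut at their breakpoints. ||

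### 3.2-2 Variables with Moving Bounds

**Lemma 5:** Let $a_1,\dots,a_h\in\mathbb R^r$. On a closed interval let $\alpha_i\le0\le\beta_i$ be affine functions, where $\beta_i\equiv+\infty$ is allowed. There are piecewise affine functions $\xi_i$, with $O(h)$ pieces in total, such that

$$\alpha_i\le\xi_i\le\beta_i,\qquad\sum_i\xi_i(t)\,a_i=0. \tag{3.3}$$

At any time other than a breakpoint, all but $12(r+1)$ of the current pieces coincide with $\alpha_i$ or $\beta_i$.

**Proof:** Call a solution of (3.3) at a single time *admissible* if at most $r+1$ of its components lie strictly between their bounds. Basic solutions give admissible points at both ends of the interval.

Consider admissible points $\xi'$ and $\xi''$ at times $t'<t''$. Call an index *fixed* if it is at its lower bound at both times, or at its upper bound at both times. Call it *free* otherwise. The linear interpolation of $\xi'$ and $\xi''$ satisfies (3.3) and keeps the fixed indices at their bounds.

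Suppose there are $k>12(r+1)$ free indices. All but at most $2(r+1)$ of them are at a bound at both times. Call these *crossing*, and let $k'>0$ be their number. For a crossing index, $\beta_i-\alpha_i$ is finite and positive at both times, since the index would otherwise be fixed.

For a crossing index let $\theta_i$ be the distance of $\xi_i$ from the bound at which it starts, divided by $\beta_i-\alpha_i$. Along the interpolation, $\theta_i$ goes continuously from 0 to 1. So at some time $t^*\in(t',t'')$,

$$\sum_{i\text{ crossing}}\theta_i=k'/2. \tag{3.4}$$

At time $t^*$, leave the fixed indices at their bounds. In the free indices take a basic solution of (3.3) and (3.4). This gives an admissible point $\xi^*$.

By (3.4), at most $k'/2$ crossing indices have $\theta_i=1$ at $\xi^*$, and at most $k'/2$ have $\theta_i=0$. At most $r+1$ have a fractional $\theta_i$. Each of the pairs $(\xi',\xi^*)$ and $(\xi^*,\xi'')$ therefore has at most $k/2+3(r+1)$ free indices.

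By the halving rule we obtain at most $h$ subintervals, each with at most $12(r+1)$ free indices. Interpolate on each of them.

It remains to count pieces. An index that is fixed on two consecutive subintervals follows the same bound on both, unless its two bounds agree at their common endpoint. In that case the bounds agree identically, because $\beta_i-\alpha_i$ is nonnegative and affine. So $\xi_i$ needs breakpoints only at the ends of subintervals on which $i$ is free. There are $O(h)$ of these in total. ||

## 3.3. A Rounding Procedure

**Lemma 6:** A family of $M\ge1$ items has a rounding with at most $\sigma^{O(1)}M\lg M$ pieces in total, such that at any time other than a breakpoint $O(\lg(\sigma M))$ pieces are unsettled.

**Proof:** The procedure has four steps.

*Step 1.* Cut every item as in Lemma 4. This gives $M'\le\sigma^{O(1)}M$ items.

*Step 2.* The endpoints of these items divide $[0,1]$ into elementary intervals. Build a balanced binary tree with the elementary intervals, in order, as its leaves. Each node represents the union of the leaves below it. The interval of an item is a union of $O(\lg M')$ node intervals with disjoint interiors. Cut the item accordingly, and assign each part to its node.

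We now round the items of each node separately. They share one interval, and preserving the sum in (3.1) at every node preserves it overall.

*Step 3.* At a given node, replace each $x_i$ by $\sum_\ell\lambda_{i\ell}x_i^\ell$, where the constant vector $\lambda_i$ lies in the unit simplex. Require $\sum_iR_ix_i$ to be unchanged at both ends of the interval, and hence throughout it. These are $2r$ equations in the $\lambda_i$, and uniform weights satisfy them. So they have a solution in which all but $2r$ of the $\lambda_i$ are unit vectors. The exceptional items are left as they now are.

*Step 4.* Every other item at the node now equals one of its functions $x_i^\ell$. If the support has nullity 0, the item is settled. For the remaining items take $g_i,\alpha_i,\beta_i$ from Lemma 4 b). Apply Lemma 5 with $a_i=R_ig_i$, and put

$$\tilde x_i=x_i^\ell+\xi_ig_i .$$

A piece on which $\xi_i$ equals a bound has lost a movable column, so it is settled.

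A node with $h$ items produces $O(h)$ pieces, of which at most $2r+12(r+1)$ are unsettled at one time. The nodes hold $O(M'\lg M')$ items in total. Any time other than a breakpoint belongs to $O(\lg M')$ node intervals. ||

## 3.4. The Nested Case

**Proof of Theorem 3:** We use induction on $L$, for all $r$ at once.

For $L=0$, let $S$ be the union of the supports of basic solutions at $t=0$ and $t=1$. It is feasible throughout and has at most $2(s+r)$ elements. Lemma 3 gives an independent schedule of cost $\lesssim1$.

Now let $L\ge1$. Let $R$ consist of the $r$ further rows together with the rows of $D$ in (2.1). After padding with zero rows it has $r'=r+p$ rows. Choose an affine solution $x(t)\ge0$ of $Ex=b(t)$.

*Step 1: the blocks separately.* For each block $i$ that has columns, consider

$$A_iz=A_ix_i(t),\qquad R_iz=R_ix_i(t),\qquad z\ge0. \tag{3.5}$$

By induction these systems have independent schedules whose total cost $M_0$ satisfies

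$$M_0\lesssim n(\lg n)^{3(L-1)} .$$

Take one interval of one such schedule, with set $S$. The solution of (3.5) supported in $S$ is unique and affine in $t$. With respect to $A_i$ alone, $S$ has nullity at most $r'$. By Lemma 1 its set $S^\circ$ of $A_i$-movable columns has $O(s)$ elements.

Restrict $A_i$, $R_i$ and the solution to $S^\circ$. This defines an item, and the coordinates in $S\setminus S^\circ$ are left alone. We obtain at most $M_0$ items, with parameters $r'$ and $\sigma=O(s)$. By (3.1), any rounding of them gives a solution of $Ex=b(t)$, $x\ge0$ at all but finitely many times.

*Step 2: two roundings.* Apply Lemma 6. It gives $\lesssim M_0\lg M_0$ pieces, of which at most $u_1=O(\lg(sM_0))$ are unsettled at one time.

Cut $[0,1]$ at the ends of all pieces and at all times of the block schedules. On each resulting interval, regard the unsettled pieces as a new family of at most $u_1$ items, and apply Lemma 6 again. Now at most $u_2=O(\lg(su_1))$ pieces are unsettled at one time.

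At each time take the union of the current sets $S\setminus S^\circ$ and the supports of the current pieces. This defines a schedule for $E$. Its set changes only where a block schedule changes or a piece ends, and each piece has $O(s)$ columns. Its cost is therefore

$$\lesssim M_0\,\lg M_0\cdot u_1\lg u_1. \tag{3.6}$$

*Step 3: removing the remaining nullity.* By (1.1), a block whose current piece is settled has nullity 0 in $A_i$. Any other block has nullity at most $r'$. Adding the rows $R$ cannot increase nullity, so every set of the schedule has nullity at most $r'u_2$ in $E$.

By Lemma 1 each set has at most $k=O(su_2)$ movable columns. Apply Lemma 3 on every interval. The schedule becomes independent, and its cost is multiplied by at most $k^{O(\log k)}$.

To estimate the result, note that $\lg M_0=O(\log^2s+\lg n)$. Hence

$$u_1=O(s\lg n),\qquad k=O(s^2\lg\lg n),$$

and

$$\lg u_1\cdot k^{O(\log k)}\ \lesssim\ \lg\lg n\cdot2^{O((\lg\lg\lg n)^2)}\ \lesssim\ \lg n .$$

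With (3.6), the final cost is $\lesssim M_0(\lg n)^3\lesssim n(\lg n)^{3L}$. ||

---

# CHAPTER 4

# PROBLEMS WITH COUPLING CONSTRAINTS AND COUPLING VARIABLES

## 4.1. Notation

We return to (2.2) and assume nondegeneracy. To bound the distance between two given vertices we may delete all columns outside their supports, since this passes to a face. So we also assume that $[A\ H]$ has at most $2m$ columns.

For a nonempty face $F$ we use the following notation.

- $T(F)$ is the set of coordinates that are positive somewhere on $F$. Thus $\dim F=|T(F)|-m\le m$.
- $T^\circ(F)$ is the set of columns that are movable, with respect to $A$, among the $x$-columns of $T(F)$.
- A *wall* of $F$ is a coordinate in $T(F)$ that vanishes somewhere on $F$. The number of walls is $W(F)$.
- $\delta(F)\le q$ is the dimension of the projection of $F$ on the $y$-coordinates.

The face $F$ has at most $W(F)$ facets, and so $\dim F\le W(F)$. A wall of a subface of $F$ is a wall of $F$. The kernel of $A$ on the $x$-columns of $T(F)$ consists of directions of $F$, so Lemma 1 gives

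$$|T^\circ(F)|\le c\dim F. \tag{4.1}$$

A *chain* from $u$ to $v$ in $F$ is a sequence $F_1,\dots,F_M$ of faces of $F$ in which $u\in F_1$, $v\in F_M$, and consecutive faces intersect. The distance from $u$ to $v$ is at most $\sum_i\operatorname{diam}F_i$.

Let $F_{[a,b]}$ be the smallest face containing $F_a,\dots,F_b$. By nondegeneracy, consecutive sets $T(F_i)$ share at least $m$ elements. Hence

$$\dim F_{[a,b]}\le\sum_{i=a}^b\dim F_i. \tag{4.2}$$

## 4.2. Coupling Variables as Parameters

**Lemma 7:** Let $u,v$ be vertices of a face $F$ with $\dim F\ge1$. There is a chain from $u$ to $v$ in $F$ consisting of $\lesssim\dim F\cdot(\lg m)^{3L}$ faces, each of dimension at most $q+1$.

**Proof:** Write $T=T(F)$ and $T^\circ=T^\circ(F)$. If $T^\circ$ is empty, then $\dim F\le q$ and $F$ itself will do.

Otherwise let $(x(t),y(t))$ be the segment from $u$ to $v$, and put

$$X(t)=\{z\ge0:\ A_{T^\circ}z=A_{T^\circ}x_{T^\circ}(t)\}.$$

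We embed $X(t)$ in $F$ by giving all other coordinates their values on the segment. For $S\subseteq T^\circ$, let $F(S)$ be the face of points supported in $S\cup(T\setminus T^\circ)$. By (1.1), and since there are only $q$ columns in $H$,

$$\dim F(S)\le q+\nu(S), \tag{4.3}$$

where $\nu$ refers to $A$.

Theorem 3 and (4.1) give an independent schedule $S_1,\dots,S_M$ for $X(t)$ of cost $\lesssim\dim F\cdot(\lg m)^{3L}$. The faces $F(S_k)$ have dimension at most $q$. It remains to connect them.

At time $t_k$, with $0<k<M$, the sets $S_k$ and $S_{k+1}$ determine two vertices of $X(t_k)$. Both lie in the face of $X(t_k)$ supported in $S_k\cup S_{k+1}$. This set has nullity at most $|S_{k+1}\setminus S_k|$. By Lemma 1 the face is a standard form polyhedron of type $L$ with at most $c|S_{k+1}\setminus S_k|$ columns. By Theorem 2 the two vertices are joined by $\lesssim|S_{k+1}\setminus S_k|$ edges of $X(t_k)$.

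The support $S$ of each such edge has nullity 1. By (4.3), $F(S)$ has dimension at most $q+1$. Insert these faces, in order, between $F(S_k)$ and $F(S_{k+1})$.

Finally, $u$ is a vertex of the embedded $X(0)$, and $v$ is a vertex of the embedded $X(1)$. They are connected to $F(S_1)$ and $F(S_M)$ in the same way, by $\lesssim|T^\circ|$ further faces. ||

## 4.3. Releasing the Coupling Variables

By (La), a face of bounded dimension can be crossed in a number of steps proportional to its number of walls. But each face in Lemma 7 may have on the order of $m$ walls, so this gives only an almost quadratic bound. We shall instead use a wall that occurs many times as a shortcut. The basis for this is the next lemma.

**Lemma 8:** Let $j$ be a wall of a face $J$, with $j\notin T^\circ(J)$. Let $J'$ be the face of $J$ on which coordinate $j$ vanishes. Then $\delta(J')<\delta(J)$.

**Proof:** A direction of $J$ that leaves $y$ unchanged is a kernel vector of $A$ supported in $T(J)$. Its component $j$ is zero. So on $J$ coordinate $j$ is an affine function of $y$. This function is not constant on the projection of $J$, and it vanishes on the projection of $J'$. ||

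**Lemma 9:** Let $u,v$ be vertices of a face $F$ with $\delta(F)\ge1$. There is a chain $F_1,\dots,F_M$ from $u$ to $v$ in $F$ such that

a) every $F_i$ satisfies $\dim F_i\le q+1$ or $\delta(F_i)<\delta(F)$;

b) $\sum_iW(F_i)\lesssim W(F)\,(\lg m)^{3L+3}$.

**Proof:** Put $\lambda=\lg m$ and $\varepsilon=1/\lambda$. Give the face $F_i$ the weight $\omega_i=\max\{1,\dim F_i\}\le m$. Among the chains that satisfy a), choose one minimizing

$$\Phi=\sum_i\omega_i^{1-\varepsilon}.$$

Such chains exist by Lemma 7. A minimum exists because there are finitely many faces and each term is at least 1. Since $\omega_i^{\varepsilon}\le2$, comparison with the chain of Lemma 7 gives

$$M\le\Omega:=\sum_i\omega_i\le2\Phi\lesssim W(F)\,\lambda^{3L}. \tag{4.4}$$

*Step 1.* We claim that if $j\notin T^\circ(F_{[a_0,b_0]})$, then $j$ is a wall of at most $16\lambda^2$ of the faces $F_{a_0},\dots,F_{b_0}$.

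Sort these faces into at most $2\lambda$ classes, according to the range $[w,2w)$ containing their weight, where $w$ is a power of 2. If the claim fails, $j$ is a wall of $\kappa>8\lambda$ faces of one class. Let $F_a$ be the first of them and $F_b$ the last.

Let $J'$ be the face of $F_{[a,b]}$ on which coordinate $j$ vanishes. It meets both $F_a$ and $F_b$. Since $T^\circ(F_{[a,b]})\subseteq T^\circ(F_{[a_0,b_0]})$, Lemma 8 gives $\delta(J')<\delta(F)$. So replacing $F_{a+1},\dots,F_{b-1}$ by $J'$ gives another chain satisfying a).

Put

$$\eta=\sum_{a<i<b}\omega_i,\qquad \tau=\eta+4w .$$

By (4.2) the weight of $J'$ is at most $\tau$. All the removed faces have weight at most $\tau$, and $\kappa-2>6\lambda$ of them have weight between $w$ and $\tau/2$. Using $2^\varepsilon-1\ge\varepsilon\ln2$ and $6\ln 2>4$, we obtain

$$\sum_{a<i<b}\omega_i^{1-\varepsilon}
=\tau^{-\varepsilon}\sum_{a<i<b}\omega_i\Big(\frac{\tau}{\omega_i}\Big)^{\varepsilon}
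\ge\tau^{-\varepsilon}\big(\eta+6\lambda w(2^\varepsilon-1)\big)
>\tau^{-\varepsilon}(\eta+4w)=\tau^{1-\varepsilon}.$$

The replacement lowers $\Phi$, a contradiction. This proves the claim.

*Step 2.* Build a balanced binary tree with leaves $1,\dots,M$. Each node is an interval $I$ of indices and has its face $F_I$. By (4.1) and (4.2), each level of the tree contributes at most $c\Omega$ to $\sum_I|T^\circ(F_I)|$. Hence

$$\sum_I|T^\circ(F_I)|\le c\,\Omega\,(\lceil\log M\rceil+1)\lesssim\Omega\lambda. \tag{4.5}$$

Fix a wall $j$ of $F$. Mark the nodes $I$ with $j\in T^\circ(F_I)$, and let $n_j$ be their number. The parent of a marked node is marked. So the unmarked leaves are covered by at most $1+2n_j$ unmarked nodes, each of which is the root or a child of a marked node.

By Step 1, $j$ is a wall of at most $16\lambda^2$ faces below each of these nodes. There are at most $n_j$ marked leaves. Altogether $j$ is a wall of at most $16\lambda^2(1+3n_j)$ faces of the chain.

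Every wall of an $F_i$ is a wall of $F$. Summing over $j$ and using (4.5) and (4.4) gives

$$\sum_iW(F_i)\ \lesssim\ \lambda^2\big(W(F)+\Omega\lambda\big)\ \lesssim\ W(F)\,\lambda^{3L+3}. \qquad ||$$

**Proof of Theorem 1:** We show by induction on $k=0,\dots,q$ that every face $F$ with $\delta(F)\le k$ satisfies

$$\operatorname{diam}F\lesssim W(F)\,(\lg m)^{3(L+1)k}. \tag{4.6}$$

If $\delta(F)=0$, then $y$ is constant on $F$. So $F$ is a copy of a standard form polyhedron of type $L$ with columns $T^\circ(F)$. Theorem 2 and (4.1) give (4.6).

If $\delta(F)=k\ge1$, join any two vertices of $F$ by the chain of Lemma 9. Every face of this chain satisfies

$$\operatorname{diam}F_i\lesssim W(F_i)\,(\lg m)^{3(L+1)(k-1)} .$$

This follows from (La) if $\dim F_i\le q+1$, and from the induction hypothesis otherwise. Summing over the chain gives (4.6).

The induction has $q$ steps, so the accumulated factor is still $s^{O(\log s)}$. Finally take $F=P$, for which $W(P)\le2m$. ||

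## 4.4. Specializations

**Corollary 1:** Fix $p$, $q$ and $L$, and let $P$ be as in (2.2).

a) If $L=1$ and there are $N$ blocks, then $\operatorname{diam}P\le s^{O(\log s)}N(\lg N)^{6q}$.

b) If $\log s=o(\sqrt{\log m})$, then $\operatorname{diam}P\le m^{1+o(1)}$.

c) If $\log s=O(\sqrt{\log m})$, then $\operatorname{diam}P$ is polynomial in $m$.

**Proof:** Substitute in Theorem 1. For a), use $m\le Ns+p$. ||

The structure need not be visible in the matrix as given. To show this we use a lemma of Seymour, published in [8]: *if $K$ is a largest circuit of a connected matroid $\mathcal M$, then every circuit of the contraction $\mathcal M/K$ has fewer than $|K|$ elements.* The passage from short circuits to bounded depth is known; see [14].

**Corollary 2:** Let $E$ be a real matrix with $m$ rows. Suppose that after deleting $q$ columns, every circuit has at most $\gamma\ge1$ elements. Then every nonempty polyhedron $\{z\ge0:Ez=b\}$ has diameter at most

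$$C(\gamma,q)\;m\,(\lg m)^{3(\gamma+1)q}.$$

**Proof:** Take $p=\gamma$ and $s=2$, and disregard zero rows for the moment. We show by induction on $\gamma$ that a matrix with a connected column matroid and circuits of size at most $\gamma$ is row equivalent to one of type $\gamma-1$.

A single column reduces to type 0. Otherwise let $K$ be a largest circuit. By row operations make all but $|K|-1$ rows vanish on $K$, and take those $|K|-1$ rows as coupling rows. The other rows represent $\mathcal M/K$, together with zero columns for $K$. Their circuits have at most $\gamma-1$ elements. Further row operations split them into blocks with connected matroids, to which the induction applies.

Now let $A$ be $E$ without the $q$ columns. Splitting $A$ into connected components shows that it is row equivalent to a matrix of type $\gamma$. Its zero rows can be taken as blocks without columns. Apply the same row operations to the whole system and use Theorem 1. ||

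---

# CHAPTER 5

# RELATION TO EARLIER WORK

## 5.1. General Bounds

The Kalai–Kleitman bound [13] has been sharpened by Todd [20] and recently by Liu, Ge and Ye [17]. Applied to (2.2), these results give $m^{O(\log m)}$. The bound of Larman [16] and Barnette [2] is linear in the number of facets but exponential in the dimension, which here grows with the number of blocks.

Theorem 1 uses both bounds, and has both as extreme cases up to its losses. For $L=0$ and $q=0$ it is the Kalai–Kleitman bound with a larger constant in the exponent. For $A$ an identity matrix it is Larman's theorem up to logarithms. The first case also shows that replacing $s^{O(\log s)}$ by a polynomial would prove the polynomial Hirsch conjecture.

Natura [18] has proved a strongly polynomial bound on the circuit diameter of all polyhedra. Circuit walks may pass through the interior, so this does not bound the length of edge paths.

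## 5.2. Bounds That Use Structure

Polynomial bounds hold for totally unimodular matrices [10] and for integer matrices with small subdeterminants [5]. Our matrices have no such restriction.

The Hirsch bound holds for flag complexes [1], and Benedetti and Menara [4] treat complexes close to flag. Block-angular polyhedra need not be flag. A single coupling constraint over a cube can produce arbitrarily large minimal sets of facets with empty intersection.

The closest work we know is that of Borgwardt, Grewe and Lee [6]. They join two arbitrary blocks by one coupling constraint and bound the diameter quadratically in the diameters associated with the blocks. Their theorem uses these diameters as black boxes, which ours does not. Iterating it does not give a polynomial bound in the number of blocks.

For $L=1$ and bounded blocks, one can follow a parametric objective and count the cells that the blocks induce in the space of coupling variables and prices. This leads to a polynomial whose degree grows with $p+q$. In Theorem 1 the degree is one.

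Cslovjecsek, Eisenbrand, Hunkenschröder, Rohwedder and Weismantel [7] solve nested programs with coupling constraints in near-linear time by parametric search. Their method does not produce edge paths.

## 5.3. Sources of the Arguments

Treating coupling variables as parameters is the idea of Beale [3], and it is central to Winkler's general algorithm [21].

The use of basic solutions to leave few blocks fractional is the Shapley–Folkman argument [19]. It also underlies the proof of the Steinitz lemma by Grinberg and Sevast'yanov [11].

The fixed-time step of Lemma 4 is an elementary case of the barycenter theorem of Dobbins [9]. Step 2 of Lemma 6 is a segment tree. Tree-structured rounding of a changing family of vectors is used by Gupta, Gurunathan, Krishnaswamy, Kumar and Singla [12].

Taking a recurring facet as a shortcut goes back to Larman and Barnette. In Lemma 9 the quantity that decreases is the number of effective coupling variables rather than the dimension, and the concave potential pays for the shortcuts.

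---

# CHAPTER 6

# CONCLUSIONS

Fix the block sizes, the numbers of coupling constraints and variables, and the depth of nesting, with coupling variables at the outermost level only. Then the diameter of a block-angular polyhedron is linear in the number of rows up to logarithmic factors, whatever the coefficients. In this sense the coupling adds little to the length of the paths that the blocks would need separately.

Four questions are not settled here.

1) The paths may decrease the objective. We do not know whether improving paths of the same length exist, or whether a strategy in the sense of [21] can find them.

2) For $q\ge1$ we do not know whether the logarithmic factors are necessary.

3) Coupling variables at inner levels are not covered, except inside the innermost blocks. There, fixing a wall need not lower $\delta$, and Lemma 8 no longer applies to enough walls.

4) The constants depend on $L$. The nested form of a staircase problem in [21] has depth growing with the number of stages, so no polynomial bound for staircase problems follows.

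---

# BIBLIOGRAPHY

[1] Adiprasito, K. and B. Benedetti, (2014) "The Hirsch Conjecture Holds for Normal Flag Complexes", *Mathematics of Operations Research*, Vol. 39.

[2] Barnette, D., (1974) "An Upper Bound for the Diameter of a Polytope", *Discrete Mathematics*, Vol. 10.

[3] Beale, E.M.L., (1963) "The Simplex Method Using Pseudo-Basic Variables for Structured Linear Programs", in R.L. Graves and P. Wolfe (eds.), *Recent Advances in Mathematical Programming*, McGraw-Hill.

[4] Benedetti, B. and G. Menara, (2026) "Diameter Bounds for Complexes That Are Close to Flag or Close to Normal", arXiv:2611.08071.

[5] Bonifas, N., M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier, (2014) "On Sub-determinants and the Diameter of Polyhedra", *Discrete and Computational Geometry*, Vol. 52.

[6] Borgwardt, S., W. Grewe and J. Lee, (2023) "On the Diameter of a 2-Sum of Polyhedra", arXiv:2311.02047.

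[7] Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel, (2020) "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time", arXiv:2002.07745.

[8] Ding, G., B. Oporowski and J. Oxley, (1995) "On Infinite Antichains of Matroids", *Journal of Combinatorial Theory, Series B*, Vol. 63.

[9] Dobbins, M.G., (2015) "A Point in a $nd$-Polytope Is the Barycenter of $n$ Points in Its $d$-Faces", *Inventiones Mathematicae*, Vol. 199.

[10] Dyer, M. and A. Frieze, (1994) "Random Walks, Totally Unimodular Matrices, and a Randomised Dual Simplex Algorithm", *Mathematical Programming*, Vol. 64.

[11] Grinberg, V.S. and S.V. Sevast'yanov, (1980) "Value of the Steinitz Constant", *Functional Analysis and Its Applications*, Vol. 14.

[12] Gupta, A., V. Gurunathan, R. Krishnaswamy, A. Kumar and S. Singla, (2022) "Online Discrepancy with Recourse for Vectors and Graphs", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

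[13] Kalai, G. and D.J. Kleitman, (1992) "A Quasi-Polynomial Bound for the Diameter of Graphs of Polyhedra", *Bulletin of the American Mathematical Society*, Vol. 26.

[14] Kardoš, F., D. Král', A. Liebenau and L. Mach, (2015) "First Order Convergence of Matroids", arXiv:1501.06518.

[15] Labbé, J.-P., T. Manneville and F. Santos, (2017) "Hirsch Polytopes with Exponentially Long Combinatorial Segments", *Mathematical Programming*, Vol. 165.

[16] Larman, D.G., (1970) "Paths on Polytopes", *Proceedings of the London Mathematical Society*, Vol. 20.

[17] Liu, T., D. Ge and Y. Ye, (2026) "A Curved-Path Refinement of the Kalai–Kleitman Diameter Bound", arXiv:2609.33434.

[18] Natura, B., (2026) "Circuit Diameter of Polyhedra Is Strongly Polynomial", arXiv:2602.06958.

[19] Starr, R.M., (1969) "Quasi-Equilibria in Markets with Non-Convex Preferences", *Econometrica*, Vol. 37.

[20] Todd, M.J., (2014) "An Improved Kalai–Kleitman Bound for the Diameter of a Polyhedron", *SIAM Journal on Discrete Mathematics*, Vol. 28.

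[21] Winkler, C., (1974) "Basis Factorization for Block-Angular Linear Programs: Unified Theory of Partitioning and Decomposition Using the Simplex Method", IIASA Research Report RR-74-22.
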